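# A short proof of DeepONet approximation for Electrical Impedance Tomography from electrode data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abhishek and Strauss showed that a Deep Operator Network (DeepONet) supplied with electrode measurements can uniformly approximate the map from Neumann-to-Dirichlet operators to admissible conductivities. We give a simpler proof. One application of the Stone–Weierstrass theorem produces the branch and trunk networks together. A reciprocity identity then replaces continuum measurements by electrode measurements in the first layer of the branch network. The proof needs no stability estimate for the inverse problem, and it quotes no approximation theorem for neural networks or for electrode models. It applies in every dimension $d\ge2$, to any electrodes that shrink and become dense in the boundary.

## 1 Introduction

Electrical Impedance Tomography (EIT) images the conductivity of a body using currents and voltages at its surface. The ideal data form the Neumann-to-Dirichlet (N-t-D) operator, whereas an instrument with $M$ electrodes records only an $M\times M$ matrix. The main theorem of Abhishek and Strauss [1, Theorem 1] says that, with enough electrodes, a DeepONet reading this matrix recovers every admissible conductivity to a prescribed accuracy.

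This note reproves that theorem, with the same electrode encoder and with neural networks as branch and trunk. The argument is simpler in three respects.

1. It works directly on the compact set of conductivities. Electrode data are never lifted back to operators, so it needs no decoder, projector, or estimate on an extension of the inverse map.
2. Both networks come from a single sum of exponentials. They have one hidden layer, whose width is fixed before the electrodes are chosen.
3. The passage to electrode data is proved directly, from an exact identity and an $L^1$ bound on the boundary current.

The next two subsections fix the model and discuss earlier work. Section 2 describes the learning problem, and Section 3 proves the theorem. Standard estimates for the forward problem are derived in the Appendix.

### 1.1 Mathematical preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain, let $\Omega'\subset\Omega$ be compact, and fix $0<a\le1\le b$. Put
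$$
\mathcal S=\{\gamma\in L^\infty(\Omega):\ a\le\gamma\le b,\ \ \gamma=1\text{ on }\Omega\setminus\Omega'\}.
$$
We write $\langle f,g\rangle=\int_{\partial\Omega}fg\,dS$ and $\|g\|_1=\|g\|_{L^1(\partial\Omega)}$. The mean-zero subspaces of $L^2(\partial\Omega)$ and $\mathbb R^M$ are $L^2_\diamond$ and $\mathbb R^M_\diamond$. Constants $C$ do not depend on the conductivities, currents or electrodes.

*Continuum model.* For $\gamma\in\mathcal S$ and $g\in L^2_\diamond$, let $u^g_\gamma\in H^1(\Omega)$ be the solution with zero boundary mean of
$$
\int_\Omega\gamma\nabla u^g_\gamma\cdot\nabla v\,dx=\langle g,v\rangle\qquad\text{for all }v\in H^1(\Omega).\tag{1}
$$
The N-t-D operator $\Lambda_\gamma g=u^g_\gamma|_{\partial\Omega}$ is symmetric on $L^2_\diamond$.

*Complete electrode model (CEM).* The electrodes $E_1,\dots,E_M$ are disjoint, nonempty, connected open subsets of $\partial\Omega$, with a fixed contact impedance $z>0$. A current pattern $I\in\mathbb R^M_\diamond$ determines a unique pair $(u,U)\in H^1(\Omega)\times\mathbb R^M_\diamond$ with $\nabla\cdot(\gamma\nabla u)=0$ whose boundary current $h=\gamma\partial_\nu u$ satisfies
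$$
h=0\ \text{ off }\bigcup_mE_m,\qquad \int_{E_m}h\,dS=I_m,\qquad u+zh=U_m\ \text{ on }E_m.\tag{2}
$$
The map $R_M(\gamma):I\mapsto U$ is linear and symmetric [17]. We regard it as a symmetric $M\times M$ matrix that annihilates constant vectors.

As $M\to\infty$, we let the electrodes shrink and become dense. Precisely, for each $M$ there is a partition of $\partial\Omega$ into measurable cells $Z_m$ with
$$
E_m\subset Z_m,\qquad \delta_M:=\max_m\operatorname{diam}Z_m\longrightarrow0.\tag{3}
$$
For example, take small geodesic balls around the first $M$ points of a dense sequence, and assign every remaining point to a nearest ball. Condition (3) allows electrodes that nearly cover the boundary as well as electrodes that are nearly points.

*Admissible conductivities.* As in [1], $\Gamma\subset\mathcal S$ is a closed subset of a finite-dimensional space of piecewise analytic functions, in the sense of [9]. It is therefore compact in $L^\infty(\Omega)$. For $\gamma,\gamma'\in\Gamma$,
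$$
\Lambda_\gamma=\Lambda_{\gamma'}\quad\Longrightarrow\quad\gamma=\gamma'.\tag{4}
$$
This is the classical uniqueness theorem for piecewise analytic conductivities ([12]; see [9] for the present setting). The statement of the approximation theorem already presupposes (4), since otherwise the map to be learned is undefined. We use nothing else about the inverse problem.

### 1.2 Related Research

DeepONets originate in the work of Chen and Chen [4] and Lu et al. [15]. The proof in [1] adapts the error decomposition of Lanthaler, Mishra and Karniadakis [13]. Its ingredients include Harrach's Lipschitz stability theorem [9], Dugundji's extension theorem, an operator-norm convergence theorem for the CEM, and norm comparisons from [2]. The networks are supplied by Yarotsky's theorem [20] and the trunk estimates of [13].

Wu, Li and Lin [19] develop the same decomposition under logarithmic stability. Castro, Muñoz and Valenzuela [3] and de Hoop et al. [6] approximate the inverse map of EIT from continuum data. For suitable electrodes, one could also deduce the theorem from universal approximation and Harrach's uniqueness theorem for finitely many electrodes [9]. That route moves the work into the latter theorem, which rests on monotonicity, localized potentials and an approximation result for the linearized CEM.

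Several ideas below are borrowed. Proving density of networks by applying Stone–Weierstrass to exponentials is classical; see [16]. The closest use of it is by Ismailov [11], who treats inputs in locally convex spaces and recovers the Chen–Chen theorem by replacing linear functionals with sensor values. We follow that order of steps, but treat the input and output variables at once. The cells in (3) are Hyvönen's extended electrodes [10]. Comparing boundary currents weakly, against the smoothing difference of two N-t-D operators, is the idea behind the point electrode analysis in [7, 8]. Lemma 1 is a variant of the convergence results in [7, 10, 14]. Carrying out its proof in $L^1$ keeps it short and removes any lower bound on the size of the electrodes.

## 2 The Learning Problem

Set $\tilde\Lambda_\gamma=\Lambda_\gamma-\Lambda_1$ and $\tilde R_M(\gamma)=R_M(\gamma)-R_M(1)$. Let $(\phi_j)_{j\ge1}$ be an orthonormal basis of $L^2_\diamond$ with $-\Delta_{\partial\Omega}\phi_j=\lambda_j\phi_j$. For fixed $r\in\mathbb R$, the input space $\mathbb H_r$ consists of the Hilbert–Schmidt operators $H^r_\diamond(\partial\Omega)\to L^2_\diamond$, with norm
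$$
\|T\|_{\mathbb H_r}^2=\sum_{j\ge1}(1+\lambda_j)^{-r}\|T\phi_j\|_{L^2(\partial\Omega)}^2 .
$$
By (4) and Lemma 2(ii) in the Appendix, $\gamma\mapsto\tilde\Lambda_\gamma$ is a continuous injection of the compact set $\Gamma$ into $\mathbb H_r$. Hence its image $D_\Lambda$ is compact, and the map is a homeomorphism onto $D_\Lambda$.

The output space is $\tilde\Gamma=L^\infty(\Omega)\subset L^2(\Omega)$. In [1], conductivities are parametrized through a link function $\Phi$. We use only one of its standing properties there: $F(\gamma):=\Phi^{-1}\circ\gamma$ is a Lipschitz map from $\Gamma$ to $L^\infty(\Omega)$. In particular, taking $\Gamma$ closed loses nothing, because $F$ extends to the closure and (4) holds there too. The map to be learned is
$$
\mathcal G^\dagger:D_\Lambda\to\tilde\Gamma,\qquad \mathcal G^\dagger(\tilde\Lambda_\gamma)=F(\gamma).
$$
Let $\mathcal G^\dagger_{\rm ext}$ be any extension of it to $\mathbb H_r$. Its values outside $D_\Lambda$ play no role.

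A DeepONet is a composition $\mathcal R\circ\mathcal A\circ\mathcal E$ of the following maps.

- *Encoder:* a continuous map $\mathcal E:\mathbb H_r\to\mathbb R^{M\times M}$ with $\mathcal E(\tilde\Lambda_\gamma)=\tilde R_M(\gamma)$ for all $\gamma\in\Gamma$. (In [1] this matrix space is written $\mathbb R^M\times\mathbb R^M$.)
- *Approximator:* a feedforward network $\mathcal A:\mathbb R^{M\times M}\to\mathbb R^P$. The branch network is $\mathcal A\circ\mathcal E$.
- *Reconstructor:* the map $\mathcal R:\mathbb R^P\to\tilde\Gamma$ given by $\mathcal R(\xi)=\tau_0+\sum_{k=1}^P\xi_k\tau_k$, where the trunk $\tau=(\tau_0,\dots,\tau_P)$ is a feedforward network on $\mathbb R^d$.

## 3 Main Approximation Theorem

**Theorem 1.** *Let the electrodes satisfy (3), and let $\epsilon>0$. There are $P\in\mathbb N$ and a reconstructor $\mathcal R$ such that, for every sufficiently large $M$, there are an encoder $\mathcal E$ and an approximator $\mathcal A$ with*
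$$
\sup_{\tilde\Lambda_\gamma\in D_\Lambda}\big\|\mathcal G^\dagger_{\rm ext}(\tilde\Lambda_\gamma)-\mathcal R\circ\mathcal A\circ\mathcal E(\tilde\Lambda_\gamma)\big\|_{L^2(\Omega)}\le\epsilon .
$$
*All three maps are continuous. Both $\mathcal A$ and $\tau$ are ReLU networks with one hidden layer, of width independent of $M$.*

*Proof.* We make three successive replacements,
$$
F(\gamma)\ \longrightarrow\ G(\gamma,\cdot)\ \longrightarrow\ H(\gamma,\cdot)\ \longrightarrow\ \mathcal R\circ\mathcal A(\tilde R_M(\gamma)).
$$
Here $G$ is continuous on $\Gamma\times\overline\Omega$, and $H$ is a network that reads continuum data. Each replacement will cost at most $\epsilon/3$ in $L^2(\Omega)$, uniformly in $\gamma\in\Gamma$. We twice use the elementary fact that uniformly bounded linear operators which converge on a dense set converge uniformly on relatively compact sets.

### 3.1 Smoothing error

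Extend each $F(\gamma)$ by zero outside $\Omega$. The set $F(\Gamma)$ is compact in $L^2(\mathbb R^d)$, so mollification converges uniformly on it. Choose a mollifier $\psi$ for which $G(\gamma,y):=(\psi*F(\gamma))(y)$ satisfies
$$
\|F(\gamma)-G(\gamma,\cdot)\|_{L^2(\Omega)}\le\epsilon/3\qquad(\gamma\in\Gamma).\tag{5}
$$
The function $G$ is jointly continuous, being the $L^2$ inner product of $F(\gamma)$ with $\psi(y-\cdot)$.

### 3.2 Network error

For $g\in L^2_\diamond$ put $q_g(\gamma)=\langle g,\tilde\Lambda_\gamma g\rangle$. These functions are continuous on $\Gamma$ by Lemma 2(i). They separate its points by (4), because a symmetric operator is determined by its quadratic form. Thus the family
$$
(\gamma,y)\mapsto e^{\ell(\gamma)}e^{w\cdot y},\qquad \ell\in\operatorname{span}\{q_g:g\in L^2_\diamond\},\quad w\in\mathbb R^d,
$$
separates the points of the compact space $\Gamma\times\overline\Omega$. It also contains $1$ and is closed under multiplication. The Stone–Weierstrass theorem gives a finite sum with
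$$
\max_{\Gamma\times\overline\Omega}\Big|G(\gamma,y)-\sum_{k=1}^Pc_ke^{\ell_k(\gamma)}e^{w_k\cdot y}\Big|<\frac{\epsilon}{3|\Omega|^{1/2}},\qquad \ell_k=\sum_{j=1}^J\beta_{kj}\,q_{g_j}.
$$

All the exponents lie in one compact interval. The strict inequality therefore survives when the exponential is replaced by a sufficiently fine piecewise linear interpolant on that interval,
$$
\rho(t)=\alpha_0+\sum_{i=1}^n\alpha_i\max(t-t_i,0).
$$
Define the trunk by $\tau_0=0$ and $\tau_k(y)=\rho(w_k\cdot y)$, and set $H(\gamma,y)=\sum_{k=1}^Pc_k\,\rho(\ell_k(\gamma))\,\tau_k(y)$. Then
$$
\|G(\gamma,\cdot)-H(\gamma,\cdot)\|_{L^2(\Omega)}\le\epsilon/3\qquad(\gamma\in\Gamma).\tag{6}
$$
The $\tau_k$ are bounded on $\Omega$, so $\mathcal R$ is continuous into $\tilde\Gamma$. Nothing chosen so far depends on $M$.

### 3.3 Encoding error

It remains to obtain the $J$ numbers $q_{g_j}(\gamma)$ from the electrodes. For $g\in L^2_\diamond$ define the current pattern
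$$
I^g=\Big(\int_{Z_m}g\,dS\Big)_{m=1}^M\in\mathbb R^M_\diamond .
$$

**Lemma 1.** *There is $M_0$ such that, for all $M\ge M_0$, $\gamma,\gamma'\in\mathcal S$ and $g\in L^2_\diamond$,*
$$
\Big|I^g\cdot\big(R_M(\gamma)-R_M(\gamma')\big)I^g-\big\langle g,(\Lambda_\gamma-\Lambda_{\gamma'})g\big\rangle\Big|\le C\,\delta_M\,\|\gamma-\gamma'\|_\infty\|g\|_1^2 .
$$

*Proof.* Write $I=I^g$ and $T=\Lambda_\gamma-\Lambda_{\gamma'}$. Let $h$ and $h'$ be the CEM boundary currents produced by $I$ for $\gamma$ and $\gamma'$. By (2), $h\in L^2_\diamond$, so $u|_{\partial\Omega}=\Lambda_\gamma h+c$ for some constant $c$. Hence
$$
(z+\Lambda_\gamma)h=U_m-c\quad\text{on }E_m.\tag{7}
$$

*Reciprocity.* Pair (7) with $h'$, which vanishes off the electrodes and has integral $I_m$ over $E_m$. Since $\sum_m I_m=0$, this gives $\langle h',(z+\Lambda_\gamma)h\rangle=I\cdot R_M(\gamma)I$. Likewise $\langle h,(z+\Lambda_{\gamma'})h'\rangle=I\cdot R_M(\gamma')I$. Subtracting and using the symmetry of $\Lambda_{\gamma'}$, we obtain
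$$
I\cdot\big(R_M(\gamma)-R_M(\gamma')\big)I=\langle h',Th\rangle.\tag{8}
$$

*Bound on the currents.* Define
$$
Q_Mv=\sum_m\mathbf 1_{E_m}\Big(v-\frac1{|E_m|}\int_{E_m}v\,dS\Big).
$$
On $L^1(\partial\Omega)$ these operators have norm at most $2$, and $Q_Mv\to0$ for continuous $v$ by (3). So $Q_M\to0$ uniformly on the relatively compact set of Lemma 2(iii). Choose $M_0$ such that
$$
\|Q_M\Lambda_\gamma f\|_1\le\tfrac z2\|f\|_1\qquad(M\ge M_0,\ \gamma\in\mathcal S,\ f\in L^2_\diamond).
$$
By (7), $Q_M(z+\Lambda_\gamma)h=0$, which reads
$$
h=\sum_m\frac{I_m}{|E_m|}\mathbf 1_{E_m}-\frac1zQ_M\Lambda_\gamma h .
$$
The sum has $L^1$ norm $\sum_m|I_m|\le\|g\|_1$, and the last term has norm at most $\frac12\|h\|_1$. Therefore $\|h\|_1\le2\|g\|_1$, and the same bound holds for $h'$.

*Comparison.* By the symmetry of $T$,
$$
\langle h',Th\rangle-\langle g,Tg\rangle=\langle h'-g,Th\rangle+\langle h-g,Tg\rangle .
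$$
Both $h'-g$ and $h-g$ have $L^1$ norm at most $3\|g\|_1$ and integral zero over every cell. On each cell we may therefore subtract from $Th$ and $Tg$ their values at one point of that cell. The right side is then at most
$$
C\delta_M\|g\|_1\big(\|Th\|_{C^1}+\|Tg\|_{C^1}\big)
$$
in absolute value. Lemma 2(i), the bound on $\|h\|_1$ and (8) give the claim. ∎

Let $M\ge M_0$. Every $I\in\mathbb R^M_\diamond$ equals $I^g$ for $g=\sum_mI_m|E_m|^{-1}\mathbf 1_{E_m}$. So Lemmas 1 and 2(i) show that the symmetric matrix $\tilde R_M(\gamma)$ depends continuously on $\gamma$. Hence $\tilde\Lambda_\gamma\mapsto\tilde R_M(\gamma)$ is continuous on the compact set $D_\Lambda$. Tietze's theorem, applied to each entry, extends it to an encoder $\mathcal E$ on $\mathbb H_r$.

For $X\in\mathbb R^{M\times M}$ define
$$
\mathcal A_k(X)=c_k\,\rho\Big(\sum_{j=1}^J\beta_{kj}\;I^{g_j}\cdot XI^{g_j}\Big),\qquad k=1,\dots,P.
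$$
The argument of $\rho$ is linear in $X$. Thus $\mathcal A$, like $\tau$, is a ReLU network with one hidden layer of width $nP$.

By Lemma 1 with $\gamma'=1$, we have $I^{g_j}\cdot\tilde R_M(\gamma)I^{g_j}\to q_{g_j}(\gamma)$ uniformly on $\Gamma$ as $M\to\infty$. Since $\rho$ is Lipschitz, $\mathcal A_k(\tilde R_M(\gamma))\to c_k\rho(\ell_k(\gamma))$ uniformly as well. The finitely many $\tau_k$ are fixed, so for all large $M$
$$
\|H(\gamma,\cdot)-\mathcal R\circ\mathcal A\circ\mathcal E(\tilde\Lambda_\gamma)\|_{L^2(\Omega)}\le\epsilon/3\qquad(\gamma\in\Gamma).\tag{9}
$$
Adding (5), (6) and (9) proves Theorem 1. ∎

**Remark.** Any greater depth is obtained by inserting the identity layers $t=\max(t,0)-\max(-t,0)$. Any continuous non-polynomial activation can replace ReLU. In that case, take $\rho$ from the one-dimensional density theorem [16, Theorem 3.1] and use its uniform continuity on bounded intervals in the last step.

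## 4 Conclusion

The theorem of [1] follows from two facts. The numbers $\langle g,\tilde\Lambda_\gamma g\rangle$ separate admissible conductivities, and each of them is a uniform limit of linear functions of the electrode matrix. Finite dimensionality and piecewise analyticity served only to give compactness and (4). The same proof thus covers every $L^\infty$-compact subset of $\mathcal S$ on which (4) holds and $F$ is continuous. Like the statement in [1], Theorem 1 is qualitative. The network size estimates recorded in the course of the original proof are not part of that statement, and we have not pursued them.

## 5 Appendix

The forward estimates below are of a well-known kind (compare [2] and [7, (2.5)]). We derive them from the classical Neumann function $N$ of the Laplacian on a smooth bounded domain (see [18, Chapter 7] and [5]). It gives the representation
$$
u_1^g(x)=\int_{\partial\Omega}N(x,y)g(y)\,dS(y)
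$$
in $\Omega$ and almost everywhere on $\partial\Omega$. It is smooth on $\{(x,y)\in\overline\Omega\times\partial\Omega:x\ne y\}$. It satisfies $|N(x,y)|\le C|x-y|^{2-d}$ for $d\ge3$, and $|N(x,y)|\le C(1+|\log|x-y||)$ for $d=2$.

**Lemma 2.** *Let $\gamma,\gamma'\in\mathcal S$ and $T=\Lambda_\gamma-\Lambda_{\gamma'}$. Then:*

*(i) $\|Tg\|_{C^1(\partial\Omega)}\le C\|\gamma-\gamma'\|_\infty\|g\|_1$ for all $g\in L^2_\diamond$.*

*(ii) $\|T\|_{\mathbb H_r}\le C\|\gamma-\gamma'\|_\infty$.*

*(iii) The set $\{\Lambda_\gamma g:\gamma\in\mathcal S,\ g\in L^2_\diamond,\ \|g\|_1\le1\}$ is relatively compact in $L^1(\partial\Omega)$.*

*Proof.* Fix $s>d+|r|$. The functions $\nabla_xN(x,\cdot)$ with $x\in\Omega'$ are uniformly bounded in $H^s(\partial\Omega)$, so $\|\nabla u_1^g\|_{L^2(\Omega')}\le C\|g\|_{H^{-s}}$. For $v=u^g_\gamma-u^g_1$, equation (1) gives
$$
\int_\Omega\gamma|\nabla v|^2\,dx=\int_{\Omega'}(1-\gamma)\nabla u_1^g\cdot\nabla v\,dx .
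$$
Thus $\|\nabla v\|_{L^2(\Omega)}\le(b/a)\|\nabla u_1^g\|_{L^2(\Omega')}$, and so $\|\nabla u^g_\gamma\|_{L^2(\Omega')}\le C\|g\|_{H^{-s}}$.

Using (1) again, for $f,g\in L^2_\diamond$,
$$
|\langle f,Tg\rangle|=\Big|\int_{\Omega'}(\gamma'-\gamma)\nabla u^g_\gamma\cdot\nabla u^f_{\gamma'}\,dx\Big|\le C\|\gamma-\gamma'\|_\infty\|f\|_{H^{-s}}\|g\|_{H^{-s}} .
$$
Since $Tg$ has mean zero, duality yields
$$
\|Tg\|_{H^s}\le C\|\gamma-\gamma'\|_\infty\|g\|_{H^{-s}}.\tag{10}
$$

Part (i) follows from (10) and the Sobolev embeddings $H^s\subset C^1$ and $L^1\subset H^{-s}$ on $\partial\Omega$.

For (ii), take $g=\phi_j$ in (10) to get $\|T\|^2_{\mathbb H_r}\le C\|\gamma-\gamma'\|^2_\infty\sum_j(1+\lambda_j)^{-r-s}$. The series converges by Weyl's law, as $r+s>(d-1)/2$.

For (iii), write $\Lambda_\gamma g=\Lambda_1g+\tilde\Lambda_\gamma g$. By (i), the second terms form a bounded set in $C^1(\partial\Omega)$, which is relatively compact in $L^1$. It remains to see that the operator with kernel $N$ is compact on $L^1(\partial\Omega)$. Multiply $N$ by a continuous cutoff with values in $[0,1]$ that vanishes near the diagonal and equals $1$ for $|x-y|\ge t$. The new kernel is continuous, so its operator is compact by Arzelà–Ascoli. The change in operator norm is at most
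$$
\sup_{y\in\partial\Omega}\int_{\partial\Omega\cap\{|x-y|<t\}}|N(x,y)|\,dS(x).
$$
This tends to zero with $t$, because $\partial\Omega$ has dimension $d-1$. A norm limit of compact operators is compact. ∎
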